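# Contextual Bandits under a Veto: Beyond Regression on Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

A deployed bandit algorithm often only proposes actions: a safety test or a person inspects each proposal and may replace it with a baseline action. We ask how much regret such vetoes cause on the rounds that are *not* vetoed. With $K$ arms, $T$ rounds and $n$ vetoes, efficient reductions to online regression of the costs pay $\Theta(\min\{T,\sqrt{KTn}\})$ when the oracle's regret lies between a polylogarithm and $n$. The conservative algorithm C-SquareCB even suffers linear regret under its own safety test. We then give an algorithm, LevelCB, that regresses on the improvement over a cost level. Its regret on accepted rounds is first-order and does not depend on the number of vetoes, even if the reviewer sees the realized costs and tends to veto the high ones. An arbitrary reviewer adds one term of size at most $n$, which is optimal including its constant. Finally, for linear costs, any polynomial-time learner with a comparable veto-free guarantee would learn intersections of halfspaces.

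**Keywords:** Conservative Bandits, Regression Oracles, Selective Labels, First-Order Regret

## 1 Introduction

In a contextual bandit problem, a learner repeatedly sees $K$ context vectors, picks an arm and pays a noisy cost. For general cost classes the standard method is Inverse Gap Weighting (IGW) (Abe and Long, 1999), which turns the predictions of an online regression oracle into a distribution over arms. With squared loss it gives regret of order $\sqrt T$ (Foster and Rakhlin, 2020). With KL loss it gives order $\sqrt{L^*}$, where $L^*$ is the cost of the optimal policy (Foster and Krishnamurthy, 2021).

In applications, the learner seldom has the last word. A conservative algorithm tests each proposal against a budget and plays a baseline action if the test fails (Wu et al., 2016; Kazerouni et al., 2017). A physician may overrule a recommendation using information that the learner never sees. We call any such mechanism a *gate*.

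Analyses of conservative bandits charge the baseline's gap to each vetoed round and treat the other rounds as an ordinary bandit run. This is sound for confidence-bound methods, whose proposals are determined by the past. However, the C-SquareCB algorithm of Deb et al. (2024) applies its test to a *sampled* arm, so the accepted arms no longer follow the IGW distribution. A gate with private information distorts the observed costs as well. This leads to our question: **what does a veto cost, beyond the round in which it is cast?**

Earlier work is discussed in Appendix A. Our contributions are the following.

1. **Tight price with cost oracles:** With regression oracles for the cost, $n$ vetoes can cause regret of order $\sqrt{KTn}$, and this is tight (Theorem 3.2). The lower bound allows both squared-loss and KL oracles, restarts and synthetic labels. We also give a counterexample to the regret bound stated for C-SquareCB (Proposition 3.1).
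2. **Free vetoes with an improvement oracle:** One squared-loss oracle for a transformed class gives first-order regret against every gate (Theorem 4.1). Vetoes cost nothing extra unless the gate preferentially hides *good* outcomes, and we find the exact price when it does.
3. **Conservative bandits:** We obtain a high-probability first-order bound that needs no lower bound on baseline costs and tolerates an external reviewer (Theorem 5.1).
4. **A computational barrier:** For linear costs, a gate that vetoes high costs is statistically harmless but makes efficient learning cryptographically hard (Theorem 6.1).

## 2 Problem Formulation

**Contextual Bandits with a Gate:** Let $K\ge2$. Each round $t\in[T]$ proceeds as follows.

1. An adaptive adversary reveals contexts $x_{t,1},\dots,x_{t,K}$, a baseline arm $b_t$, and that arm's expected cost.
2. The learner proposes an arm $\tilde a_t$, whose cost $y_t\in[0,1]$ is drawn.
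3. The gate chooses $s_t\in\{0,1\}$. If $s_t=1$, then $a_t=\tilde a_t$ is played and the learner sees $y_t$. Otherwise $a_t=b_t$ is played, and the learner learns only that it was vetoed.

Let $\mathcal F_t$ contain everything up to and including the proposal $\tilde a_t$.

**Assumption 1 (Realizability).** There is a function $h$ in a class $\mathcal H$ of $[0,1]$-valued functions such that $\mathbb E[y_t\mid\mathcal F_t]=h(x_{t,\tilde a_t})$ for all $t$.

The gate may use $h$, $\mathcal F_t$, $y_t$ and its own randomness. Let $\mathcal S_t$ and $\mathcal S_t^c$ be the accepted and vetoed rounds up to $t$, with sizes $m_t$ and $n_t$. Write

$$h_t^*=\min_a h(x_{t,a}),\qquad \Delta_t=h(x_{t,b_t})-h_t^*,\qquad L^*(A)=\sum_{t\in A}h_t^*,\qquad L^*=L^*([T]).$$

**Definition 2.1 (Regret).** The total regret and the regret on accepted rounds are

$$\mathtt{Reg_{CB}}(T)=\sum_{t=1}^T\big(h(x_{t,a_t})-h_t^*\big),\qquad \mathtt{Reg}_{\mathcal S}(T)=\sum_{t\in\mathcal S_T}(y_t-h_t^*).$$

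**Definition 2.2 (Gates).** Condition on $\mathcal F_t$. A gate is *blind* if $s_t$ is independent of $y_t$. It is *monotone* if its veto probability is nondecreasing in $y_t$. It is *$\theta$-faulty*, for $\theta\in[0,1]$, if

$$\mathbb E[(1-s_t)y_t\mid\mathcal F_t]\ \ge\ (1-\theta)\,h(x_{t,\tilde a_t})\,\mathbb E[1-s_t\mid\mathcal F_t].\tag{1}$$

Condition (1) says that a vetoed proposal would have cost, on average, at least a $1-\theta$ fraction of its mean. Blind gates are monotone, monotone gates are $0$-faulty, and every gate is $1$-faulty. A blind gate still sees the proposal and may know $h$.

For a blind gate,

$$\mathbb E\,\mathtt{Reg_{CB}}(T)=\mathbb E\,\mathtt{Reg}_{\mathcal S}(T)+\mathbb E\sum_{t\in\mathcal S_T^c}\Delta_t .$$

The last sum is the direct cost of the vetoes, and our subject is the other term. For gates that are not blind, $\mathtt{Reg}_{\mathcal S}$ compares the costs actually paid with the ungated mean cost of the best arm.

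## 3 Reductions to Online Regression of the Cost

**Online Regression of the Cost:** A *cost oracle* maps a sequence $\mathcal D$ of examples $(x,y)$, with $y\in[0,1]$, and a new context to a prediction $\hat y\in[0,1]$. It has *regret $R$* if, on every sequence, its cumulative loss exceeds that of each $f\in\mathcal H$ by at most $R$. The loss is either the squared loss or the KL loss $-y\log\hat y-(1-y)\log(1-\hat y)$.

Given predictions $\hat y_{t,a}$, IGW fixes a greedy arm and gives every other arm probability $p_{t,a}=1/(K+\gamma_t(\hat y_{t,a}-\min_b\hat y_{t,b}))$. The greedy arm receives the remaining mass. C-SquareCB samples $\tilde a_t\sim p_t$. It plays this arm and updates the oracle exactly when $\hat y_{t,\tilde a_t}\le Z_t$, where

$$Z_t=(1+\alpha)\sum_{i\le t}h(x_{i,b_i})-\sum_{i\in\mathcal S^c_{t-1}}h(x_{i,b_i})-\sum_{i\in\mathcal S_{t-1}}\langle p_i,\hat y_i\rangle-16\sqrt{m_{t-1}\big(R+\log(4/\delta)\big)} .$$

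Here $\alpha$ is the tolerated excess over the baseline and $\delta$ is the failure probability. The exploration parameter satisfies $\gamma_t\ge\kappa_0\sqrt{m_{t-1}}$, with $\kappa_0>0$ depending only on $K$, $R$ and $\delta$.

**Proposition 3.1 (Linear Regret of C-SquareCB).** *For every $\delta\in(0,1)$ there are $\alpha\in(0,1)$, a noiseless three-armed instance with $|\mathcal H|=2$ and $h(x_{t,b_t})=\Delta_t=1/8$, and a squared-loss oracle with $R=2\log2$, such that the following holds. For every $T$, C-SquareCB has $\mathtt{Reg_{CB}}(T)\ge T/8$ with probability at least $0.99$.*

The proof is in Appendix B. Thus Theorem 3.1 of Deb et al. (2024) does not hold as stated in the December 2024 version, whose proof treats accepted arms as draws from $p_t$. A designer who controls the gate can avoid this selection effect by testing before sampling. Our next result shows that no comparable repair exists for an external gate.

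A *reduction with budget $Q\ge1$* is a possibly randomized learner that accesses $\mathcal H$ only through a squared-loss oracle and a KL oracle. It may submit arbitrary sequences $\mathcal D$, provided that their total length over all calls never exceeds $Q$. It knows $K,T,n$ and $R$.

**Theorem 3.2 (Price of Vetoes with Cost Oracles).** *Suppose that the gate casts at most $n$ vetoes, where $1\le n\le T$.*

*(a) Given a squared-loss oracle with regret $R$, IGW achieves $\mathbb E\,\mathtt{Reg}_{\mathcal S}(T)\le\sqrt{2KT(R+2n)}+n$ against every such gate.*

*(b) Let $T\ge600K$ and $R\ge7\log(4KT)\log(16Q)$. For every reduction with budget $Q$, there are a noiseless instance, two oracles with regret $R$, and a blind gate for which*

$$\mathbb E\,\mathtt{Reg_{CB}}(T)\ \ge\ \mathbb E\,\mathtt{Reg}_{\mathcal S}(T)=\Omega\big(\min\{T,\sqrt{KTn}\}\big).$$

**Remark 3.1 (Size of the effect).** The bounds match when $n\ge R$. For fixed $K$, polynomial $Q$ and $R$ of order $\log^2T$, just $\sqrt T$ vetoes raise the regret from about $\sqrt T$ to $T^{3/4}$.

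*Proof of Theorem 3.2.* Part (a) and Lemma 3.3 are proved in Appendix B. For (b), decreasing $n$ if necessary, assume $T\ge600Kn$. Set $N=\lfloor\sqrt{KTn}/23\rfloor$ and $\rho=n/(16N)$. Then $N\ge2n$ and $K\rho\le1$.

1. **The Instance:** All $KT$ contexts are distinct and fixed in advance. Arm 1 is the baseline and costs $3/8$. Each context $x$ of another arm has an independent flag $\omega_x\sim\mathrm{Bernoulli}(\rho)$ and an independent uniform sign $\sigma_x$, and costs
$$h(x)=\tfrac12+\tfrac14\omega_x\sigma_x .$$
Put $h=3/8$ elsewhere and $\mathcal H=\{h\}$. The gate vetoes the first $n$ flagged proposals.

2. **The Oracles:** We need oracles that can ignore $h$ and still appear accurate.

   **Lemma 3.3.** *For each of the two losses there is a predictor $O^0$, not depending on $(\omega,\sigma)$, with the following property. For every fixed $\omega$ and $\mathcal D$, the probability over $\sigma$ that the cumulative loss of $O^0$ on $\mathcal D$ exceeds that of $h$ by more than $R-2$ is at most $1/(16Q)$.*

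   The real oracle answers as $O^0$ unless this excess is above $R-2$ on some prefix of $\mathcal D$, in which case it answers $h(x)$. All predictions in the construction lie in $[1/4,3/4]$, so one example adds at most $\log3<2$ to the excess. The real oracle therefore has regret $R$ on every sequence.

3. **Coupling:** Consider an ideal run in which the oracles are $O^0$ and all flagged proposals are vetoed. Stop it after the $N$-th proposal of an arm other than 1, or at time $T$. This run is independent of $\sigma$.

   It submits at most $Q$ nonempty prefixes, so by Lemma 3.3 some oracle answer differs from the real one with probability at most $1/16$. Its expected number of flagged proposals is at most $\rho N$, so that number exceeds $n$ with probability at most $1/16$. Outside these two events, the real and ideal runs agree until the stopping time.

4. **Bounding the Regret:** Let $G$ count the rounds in which some arm costs $1/4$. It is binomial, with mean
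$$T\big(1-(1-\rho/2)^{K-1}\big)\ge TK\rho/8\ge4N.$$
A Chernoff bound gives $\mathbb P(G<2N)\le \exp(-N/2)\le\exp(-1)$. So, with probability at least $1/2$, the runs agree and $G\ge2N$.

   On this event, if $N$ proposals avoid arm 1, at least $N-n\ge N/2$ of them are accepted at cost $1/2$. Otherwise arm 1 is proposed and accepted in at least $N$ of the rounds counted by $G$. Each such round has regret at least $1/8$, and no round has negative regret. The expected regret is thus at least $N/32$, and some fixed $(\omega,\sigma)$ attains this. ∎

## 4 First Order Regret Bound with an Improvement Oracle

We now change what the oracle predicts. For a *level* $u\in\{0,1/T,\dots,1\}$, define the relative improvement

$$g_f(x,u)=\frac{(u-f(x))_+}{u+f(x)}\in[0,1],\qquad g_f(x,0)=0 .$$

**Assumption 2 (Online Regression of the Improvement).** An oracle $\mathtt{Imp\text{-}Alg}$ predicts in $[0,1]$. On every sequence of at most $T$ examples $((x,u),\xi)$ with $\xi\in\{-1,1\}$, its cumulative squared loss exceeds that of each $g_f$, $f\in\mathcal H$, by at most $R_+\ge1$.

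**Remark 4.1 (Available oracles).** Exponential weights gives $R_+=\max\{1,8\log|\mathcal H|\}$. If $\mathcal H$ has a sup-norm cover of size $\mathcal N$ at scale $T^{-2}$, it gives $R_+=8\log\mathcal N+8$, because $g_f$ is $2T$-Lipschitz in $f$.

Any ordinary squared-loss oracle for $\{(1+g_f)/2\}$ also suffices, at four times its regret. Rescale it to $[-1,1]$. When its prediction is negative, output $0$, and withhold the example if the label is $-1$. On withheld examples $0$ does at least as well as every $g_f$, and on the others clipping does not increase the loss.

Set $J=\lceil\log_4T\rceil$, $\iota=\log(4(J+1)/\delta)$ and $\Lambda=R_++\iota$.

---

**Algorithm 1: LevelCB**

**Input:** $\theta,\delta$. **Initialize:** epoch $j=0$ and $\mathcal D=\emptyset$. In each round $t$:

1. Set $\varepsilon=2^{-j}/(6K)$. Write $\hat v_a(u)=\mathtt{Imp\text{-}Alg}(\mathcal D,(x_{t,a},u))$ and $M(u)=\max_a\hat v_a(u)$.
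2. Choose levels $u,u'$ by the first rule that applies.
   - (i) If $M(0)>\varepsilon$, set $u=u'=0$.
   - (ii) If $M(1)\le\varepsilon$, set $u=u'=1$.
   - (iii) Otherwise, find by bisection levels $u$ and $u'=u+1/T$ with $M(u)\le\varepsilon<M(u')$.
3. Propose $\tilde a_t\in\arg\max_a\hat v_a(u')$. After the gate acts, set $c_t=s_ty_t$ and $w_t=s_t+\theta(1-s_t)$.
4. Draw $U\in\{u,u'\}$ with fresh randomness. In case (iii), choose the probabilities so that $\mathbb E\,\hat v_{\tilde a_t}(U)=\varepsilon$.
5. Append at most one example to $\mathcal D$:
   - $((x_{t,\tilde a_t},U),-1)$ with probability $c_t/3$;
   - $((x_{t,\tilde a_t},U),+1)$ with probability $w_tU/3$;
   - $((x_{t,a},u),+1)$ with probability $\dfrac{3\varepsilon w_tu}{4(1-3K\varepsilon)}$, for each $a\in[K]$.
6. If the sum of the $c_i$ in this epoch has reached $4^jK\Lambda$, increase $j$ by one and empty $\mathcal D$.

---

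The probabilities in line 5 sum to at most $11/12$. Bisection needs neither continuity nor monotonicity of $M$, so a round uses $\mathcal O(K\log T)$ predictions and at most one update.

The first two kinds of example test whether the proposed arm is cheaper than the level. The third kind asserts, at a small rate, that every arm is cheaper. If the learner keeps paying more than $h_t^*$, then $g_h$ predicts these labels better than the oracle does, which Assumption 2 limits. A gate that hides high costs makes negative labels rarer relative to positive ones, and this only helps the nonnegative comparator $g_h$.

**Theorem 4.1 (Regret Bound for LevelCB).** *Under Assumptions 1 and 2, run Algorithm 1 against any $\theta$-faulty gate. Let $L_t=L^*(\mathcal S_t)+\theta L^*(\mathcal S_t^c)$. With probability at least $1-\delta$, for all $t\le T$,*

$$\mathtt{Reg}_{\mathcal S}(t)\ \le\ \underbrace{\mathcal O\big(\sqrt{K\Lambda L_t}+K\Lambda\big)}_{I}+\underbrace{\theta L^*(\mathcal S^c_t)}_{II}.$$

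**Remark 4.2 (The two terms).** For blind and monotone gates we take $\theta=0$. The bound is then $\mathcal O(\sqrt{K\Lambda L^*(\mathcal S_t)}+K\Lambda)$, however many vetoes occur. With $\theta=1$ the theorem covers every gate, and term $II$ is at most $n_t$, in place of the $\sqrt{KTn}$ of Theorem 3.2.

**Remark 4.3 (Term $II$ is exact).** Let all arms have $\mathrm{Bernoulli}(1/2)$ costs, and fix $\pi\le1/2$. Let the gate veto cost $0$ with probability $\pi(1+\theta)$ and cost $1$ with probability $\pi(1-\theta)$. Then (1) holds with equality, and every learner has $\mathbb E\,\mathtt{Reg}_{\mathcal S}(T)=\pi\theta T/2=\theta\,\mathbb EL^*(\mathcal S_T^c)$.

**Remark 4.4 (No adaptation to $\theta$).** Let arm 1 cost $1/2$ and always be accepted. In one instance, arm 2 costs $1$ and is blindly vetoed with probability $3/4$. In another, it has $\mathrm{Bernoulli}(1/4)$ cost and is vetoed exactly when the cost is $0$. The learner's observations have the same law in both. If its expected regret is $o(T)$ in the first, then $\mathbb En_T=o(T)$, and its expected regret in the second is at least $T/4-o(T)$. So no learner meets the guarantees for $\theta=0$ and $\theta=1$ simultaneously.

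*Proof of Theorem 4.1.* The lemmas are proved in Appendix C. A bar denotes conditional expectation given $\mathcal F_t$. By Assumption 1, condition (1) is equivalent to

$$\bar c_t\le\bar w_t\,h(x_{t,\tilde a_t}).\tag{2}$$

We use no other property of the gate.

1. **Choice of the Level:** The level makes the oracle's prediction behave like the constant $\varepsilon$.

   **Lemma 4.2.** *If $u>0$, then $\hat v_a(u)\le\varepsilon$ for all $a$. Moreover, whatever the value of $u$, for all $0\le c\le w\le1$,*
$$\mathbb E_U\big[\hat v_{\tilde a_t}(U)(wU-c)\big]\le\varepsilon(wu-c)+1/T .$$

2. **One Round:** Let $D_t$ be the oracle's squared loss minus that of $g_h$ on the example appended in round $t$, with $D_t=0$ if there is none. The probabilities in line 5 make the level cancel.

   **Lemma 4.3.** *In every round,*
$$\mathbb E\big[\exp(-D_t/8)\mid\mathcal F_t\big]\le1+\frac{\varepsilon}{12}\Big(\frac{\bar w_th_t^*}{1-3K\varepsilon}-\bar c_t\Big)+\frac1{12T}.$$

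3. **One Epoch:** The oracle guarantees $\sum D_i\le R_+$ within an epoch, which yields the next bound.

   **Lemma 4.4.** *For each $j$, with probability at least $1-3\exp(-\iota)$, every initial segment of epoch $j$ satisfies $\sum_i(c_i-w_ih_i^*)\le77\cdot2^jK\Lambda$.*

4. **Bounding the Final Regret:** Let $Y_t=\sum_{i\le t}c_i$, and note that $L_t=\sum_{i\le t}w_ih_i^*$. If round $t$ lies in epoch $j\ge1$, then $Y_t\ge4^{j-1}K\Lambda$. In particular $j\le J$. Summing Lemma 4.4 over epochs, with probability at least $1-3\delta/4$,
$$Y_t-L_t\le154\cdot2^jK\Lambda\le308\sqrt{K\Lambda Y_t}+154K\Lambda .$$
This implies $Y_t\le2L_t+\mathcal O(K\Lambda)$. Substitute this back and use $\mathtt{Reg}_{\mathcal S}(t)=Y_t-L_t+\theta L^*(\mathcal S_t^c)$. ∎

## 5 Conservative Bandits with a Reviewer

We return to the performance constraint of Deb et al. (2024):

$$\sum_{i\le t}h(x_{i,a_i})\le(1+\alpha)\sum_{i\le t}h(x_{i,b_i})\qquad\text{for all }t\le T.\tag{3}$$

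Let $\widehat Y_t=\min_{0\le j\le J}(1+2^{-j})(Y_t+2^j\iota)$. Run LevelCB with $\theta=0$, and play its proposal only if an external reviewer accepts it and

$$1+\widehat Y_{t-1}+\sum_{i\in\mathcal S_{t-1}^c}h(x_{i,b_i})\le(1+\alpha)\sum_{i\le t}h(x_{i,b_i}).\tag{4}$$

**Theorem 5.1 (Regret Bound for Conservative LevelCB).** *Let Assumptions 1 and 2 hold, let $\alpha\in(0,1]$, and suppose $\Delta_t\ge\Delta_l\ge0$ for all $t$. Let the reviewer be any blind gate, and let $\mathcal V$ be the rounds it vetoes. With probability at least $1-\delta$, constraint (3) holds and*

$$\mathtt{Reg_{CB}}(T)\le\mathcal O\Big(\sqrt{K\Lambda L^*}+\frac{K\Lambda}{\alpha(\alpha+\Delta_l)}\Big)+\sum_{t\in\mathcal V}\Delta_t .$$

The proof is in Appendix D.

**Remark 5.1 (Comparison).** The bounds stated by Deb et al. (2024) have denominator $\alpha y_l(\alpha y_l+\Delta_l)$, where $y_l>0$ bounds the baseline costs from below. Their first-order bound holds in expectation, has an extra factor $\sqrt{\log L^*}$, and uses a schedule that depends on the unobserved $h_t^*$. Theorem 5.1 removes these restrictions. It uses a different oracle, but for finite classes both oracles have regret $\mathcal O(\log|\mathcal H|)$. We do not claim that the dependence on $\alpha$ is optimal.

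## 6 Linear Bandits under a Veto

Let $K=2$ and $\|x\|\le1$, and suppose that $h(x)=\langle\beta,x\rangle\in[0,1]$ on all presented contexts, where $\beta\in\mathbb R^d$ and $\|\beta\|\le\sqrt d$.

A blind gate merely deletes rounds from a run of linear UCB, which therefore keeps its $\tilde{\mathcal O}(d\sqrt T)$ regret (Abbasi-Yadkori et al., 2011). Against a monotone gate, Theorem 4.1 gives $\tilde{\mathcal O}(\sqrt{dT})$, using an exponentially large cover of the clipped linear functions. The next theorem gives evidence that no efficient alternative exists.

**Theorem 6.1 (Hardness with a Monotone Gate).** *Suppose that, for some $\zeta>0$, a learner running in time $\mathrm{poly}(d,T)$ has $\mathbb E\,\mathtt{Reg}_{\mathcal S}(T)\le\mathrm{poly}(d)\,T^{1-\zeta}$ on all such instances, against all monotone gates. Then unions and intersections of $k$ halfspaces on $\{0,1\}^p$, each with integer coefficients of total magnitude at most $W$, are PAC learnable in time polynomial in $p$, $k$, $W$ and the accuracy and confidence parameters.*

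**Remark 6.1 (Consequences).** Such a learner would learn polynomial-size DNF formulas in polynomial time. Klivans and Sherstov (2009) show that polynomial-time learning of these intersections would solve the $\tilde{\mathcal O}(r^{1.5})$-unique shortest vector problem for $r$-dimensional lattices in polynomial time.

*Proof of Theorem 6.1.* By complementation it suffices to treat unions. Let $F(z)=1$ exactly when $\ell_j(z)<0$ for some $j\in[k]$, where the $\ell_j$ are integer affine forms. Replacing $\ell_j$ by $2\ell_j+1$ and adjusting $W$, assume that no $\ell_j$ vanishes. Put $\mu=1/(4W)$ and $d=p+2$.

1. **One Instance per Halfspace:** Draw $z_t$ from the example distribution. In instance $j$, the baseline arm 1 has context $(1,0,\mathbf 0)/\sqrt d$ and cost $1/2$. Arm 2 has context $(1,1,z_t)/\sqrt d$ and mean cost $h_j(z_t)=1/2+\mu\ell_j(z_t)\in[1/4,3/4]$. These means are linear with $\|\beta\|\le\sqrt d$.

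2. **The Gate:** Arm 1 is always accepted. If $F(z_t)=1$, arm 2 is noiseless and always vetoed. If $F(z_t)=0$, then $h_j(z_t)\ge1/2+\mu$. In that case arm 2 costs either $y_0=1/2+\mu/2$ or $2h_j(z_t)-y_0\in(y_0,1]$, with equal probability, and the gate vetoes the larger value. This gate is monotone.

3. **Simulation:** The learner's observations have the same law for every $j$. They can be generated from examples $(z_t,F(z_t))$, using each label only after the proposal. Read a proposal of arm 2 as the prediction $F(z_t)=1$.

4. **Counting Mistakes:** In instance $j$, no accepted round has negative regret. A false positive has expected regret $\mu/4$, and a false negative with $\ell_j(z_t)<0$ has regret at least $\mu$. Summing over $j$, the expected number of mistakes is at most $16kW\,\mathrm{poly}(d)\,T^{1-\zeta}$.

Stopping at a uniformly random round gives a hypothesis with expected error at most $16kW\,\mathrm{poly}(d)\,T^{-\zeta}$. A polynomial $T$ makes this as small as required, and repetition with validation boosts the confidence. ∎

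## 7 Conclusion

The price of a veto depends on what the learner's oracle predicts. With cost oracles, $n$ vetoes cost order $\sqrt{KTn}$. With an improvement oracle they cost $\theta L^*(\mathcal S_T^c)$, which is zero for blind and monotone gates. Since Theorem 6.1 is a barrier to efficient improvement oracles for linear classes, it would be useful to know which structured classes admit them. Our guarantees also do not ask the learner to discover which arms the gate will accept, and competing with the best acceptable arm is a separate problem.

## References

- Y. Abbasi-Yadkori, D. Pál, C. Szepesvári. Improved algorithms for linear stochastic bandits. NeurIPS, 2011.
- N. Abe, P. Long. Associative reinforcement learning using linear probabilistic concepts. ICML, 1999.
- A. Agarwal, C. Gentile, T. Marinov. Leveraging user-triggered supervision in contextual bandits. arXiv:2302.03784, 2023.
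- A. Appel, V. Kosoy. Regret bounds for robust online decision making. COLT, 2025.
- P. Auer, N. Cesa-Bianchi, Y. Freund, R. Schapire. The nonstochastic multiarmed bandit problem. SIAM J. Comput., 2002.
- N. Cesa-Bianchi, G. Lugosi. *Prediction, Learning, and Games.* Cambridge University Press, 2006.
- Z. Chase, I. Mehalel. Deterministic apple tasting. arXiv:2410.10404, 2024.
- R. Deb, M. Ghavamzadeh, A. Banerjee. Conservative contextual bandits: Beyond linear representations. arXiv:2412.06165, 2024.
- R. Deb, M. Ghavamzadeh, A. Banerjee. Conservative dueling bandits: Preference learning under baseline constraints. arXiv:2610.36708, 2026.
- N. Della Penna, M. Reid, D. Balduzzi. Compliance-aware bandits. arXiv, 2016.
- D. J. Foster, A. Krishnamurthy. Efficient first-order contextual bandits: Prediction, allocation, and triangular discrimination. NeurIPS, 2021.
- D. J. Foster, A. Rakhlin. Beyond UCB: Optimal and efficient contextual bandits with regression oracles. ICML, 2020.
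- D. P. Foster, S. Hart. Forecast hedging and calibration. J. Political Economy, 2021.
- S. Garg, C. Jung, O. Reingold, A. Roth. Oracle efficient online multicalibration and omniprediction. SODA, 2024.
- E. Gutin, V. Farias. Optimistic Gittins indices. NeurIPS, 2016.
- A. Kalai, V. Kanade, Y. Mansour. Reliable agnostic learning. J. Comput. Syst. Sci., 2012.
- A. Kazerouni, M. Ghavamzadeh, Y. Abbasi-Yadkori, B. Van Roy. Conservative contextual linear bandits. NeurIPS, 2017.
- A. Klivans, A. Sherstov. Cryptographic hardness for learning intersections of halfspaces. J. Comput. Syst. Sci., 2009.
- H. Lakkaraju, J. Kleinberg, J. Leskovec, J. Ludwig, S. Mullainathan. The selective labels problem. KDD, 2017.
- D. Russo, B. Van Roy. Eluder dimension and the sample complexity of optimistic exploration. NeurIPS, 2013.
- M. Weitzman. Optimal search for the best alternative. Econometrica, 1979.
- Y. Wu, R. Shariff, T. Lattimore, C. Szepesvári. Conservative bandits. ICML, 2016.
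- Y. Xu, A. Zeevi. Upper counterfactual confidence bounds. arXiv:2007.07876, 2020.
- Y. Yang et al. A reduction-based framework for conservative bandits and reinforcement learning. ICLR, 2022.
- C. Ye, W. Xiong, Q. Gu, T. Zhang. Corruption-robust algorithms with uncertainty weighting for nonlinear contextual bandits and Markov decision processes. ICML, 2023.
- T. Zhang. Feel-Good Thompson sampling for contextual bandits and reinforcement learning. SIAM J. Math. Data Sci., 2022.

## Appendix A Related Works

**Conservative Bandits.** In Wu et al. (2016), Kazerouni et al. (2017), Yang et al. (2022) and Deb et al. (2024), the gate is a budget test designed together with the learner. The IGW algorithm of Deb et al. (2026), for dueling bandits, tests before sampling and so avoids the effect in Proposition 3.1. These works do not consider external gates.

**Overridden and Corrupted Feedback.** Lakkaraju et al. (2017) study offline evaluation when a decision maker selects the observed labels. Della Penna et al. (2016) and Agarwal et al. (2023) study bandits whose users depart from the recommendation and thereby provide information. The corruption bounds of Ye et al. (2023) depend on the eluder dimension.

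For finite classes and $\theta=1$, running Exp4 (Auer et al., 2002) on the costs $s_ty_t$ already gives expected regret $\mathcal O(\sqrt{KT\log|\mathcal H|})+n$. That argument pays for every veto, even under a blind gate, and is not a regression reduction. One-sided conditions such as (2) resemble the set-valued models of Appel and Kosoy (2025).

**Proposals Determined by the Past.** Confidence-bound methods tolerate blind gates, but their regret depends on the eluder dimension (Russo and Van Roy, 2013). Xu and Zeevi (2020) avoid this dependence when contexts are i.i.d., a property that a gate can destroy. The closest result to Theorem 4.1 is the deterministic algorithm of Chase and Mehalel (2024) for binary apple tasting, which upweights experts by the gains they claim were missed. Our third kind of example plays that role, as does the optimistic term of Zhang (2022).

**Sources of the Techniques.** Our level is an analogue of Weitzman's (1979) reservation value; see also Gutin and Farias (2016). Randomizing between adjacent levels is forecast hedging (Foster and Hart, 2021), and Garg et al. (2024) obtain calibration guarantees from squared-loss oracles. Theorem 6.1 adapts the idea, due to Kalai et al. (2012), that one-sided learning of a class lets one learn unions of its members.

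## Appendix B Proofs for Cost Oracles

**Proof of Proposition 3.1.** Use three fixed contexts and baseline arm 1. Let $\mathcal H=\{h,f\}$ with $h=(1/8,3/8,0)$ and $f=(1,3/8,1)$. The oracle is exponential weights with a uniform prior and rate $1/2$. As long as only arm 2 has been recorded, it predicts $(9/16,3/8,1/2)$.

Take $\alpha=1/k$ for an integer $k\ge3$, and let $\tau$ be the first round with $Z_\tau\ge1/2$. Initially $Z_1<3/8$. Before $\tau$, a proposal is accepted exactly when it is arm 2 and $Z_t\ge3/8$. A veto raises $Z_t$ by $1/(8k)$. An acceptance lowers it by at least $3/8-(1+\alpha)/8\ge1/8$, and so returns it below $3/8$.

To reach $1/2$ after entering $[3/8,1/2)$, the algorithm must therefore propose arms in $\{1,3\}$ on $k$ consecutive rounds. There is at most one such attempt for each number $m$ of previous acceptances. Hence

$$\mathbb P(\tau\le T)\le\sum_{m\ge0}\Big(\frac{2}{3+\kappa_0\sqrt m/8}\Big)^k .$$

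The series converges for $k=3$, and it tends to $0$ as $k\to\infty$ by dominated convergence. Choose $k$ to make it at most $0.01$. If $\tau>T$, arm 3 is never played, and every round has regret at least $1/8$. ∎

**Proof of Theorem 3.2(a).** Use IGW with a fixed $\gamma$, and give the oracle $(x_{t,\tilde a_t},s_ty_t)$ in every round. Abbreviate $\hat y=\hat y_{t,\tilde a_t}$, $h=h(x_{t,\tilde a_t})$ and $c=s_ty_t$. Then

$$\mathbb E[(\hat y-c)^2-(h-c)^2\mid\mathcal F_t]=(\hat y-h)^2+2(\hat y-h)\,\mathbb E[(1-s_t)y_t\mid\mathcal F_t].$$

Summing gives $\mathbb E\sum_t(\hat y-h)^2\le R+2n$. Lemma 3 of Foster and Rakhlin (2020) states that

$$\sum_ap_{t,a}\big(h(x_{t,a})-h_t^*\big)\le\frac{2K}\gamma+\frac\gamma4\sum_ap_{t,a}\big(\hat y_{t,a}-h(x_{t,a})\big)^2 .$$

With $\gamma=\sqrt{8KT/(R+2n)}$ we get $\mathbb E\sum_{t\le T}(y_t-h_t^*)\le\sqrt{2KT(R+2n)}$. Removing the vetoed rounds changes this sum by at most $n$. ∎

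**Proof of Lemma 3.3.** Where $h=3/8$ by construction, $O^0$ predicts $3/8$. At each other context $x$ it runs a separate exponentially weighted average of the constants $1/4,1/2,3/4$, with rate $1/2$ and prior $(\nu,1-2\nu,\nu)$, where $\nu=1/(4KT)$.

Both losses are $\frac12$-exp-concave. The loss of $O^0$ at $x$ therefore exceeds that of a constant with prior mass $\pi$ by at most $2\log(1/\pi)$ (Cesa-Bianchi and Lugosi, 2006, Section 3.3). This is at most $2/(KT)$ for the constant $1/2$, and it equals $B=2\log(4KT)$ for the other two.

Let $A_x$ be the loss of $1/2$ minus the loss of $1/2+\sigma_x/4$ on the examples at $x$. The total excess of $O^0$ over $h$ is then at most

$$2+\sum_x\omega_x\min\{B,A_x\}.$$

An example with label $y$ adds $\kappa_1(\sigma_x(2y-1)-\kappa_2)$ to $A_x$. For squared loss, $\kappa_1=\kappa_2=1/4$. For KL loss, $\kappa_1=\frac12\log3$ and $\kappa_2=\log(4/3)/\log3>1/4$. With $r_x=\kappa_1\sum(2y-1)$, summed over the examples at $x$, this gives $A_x\le\sigma_xr_x-|r_x|/4$.

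Put $\lambda=3/(8B)$ and $z=\lambda\min\{B,3|r_x|/4\}\le3/8$. Then $\lambda\min\{B,A_x\}$ is at most $z$ for one sign and at most $-5z/3$ for the other. Thus

$$\mathbb E\exp(\lambda\min\{B,A_x\})\le\exp(-z/3)\cosh(4z/3)\le\exp(-z/3+8z^2/9)\le1 .$$

By independence of the signs and Markov's inequality, the excess is above $R-2$ with probability at most $\exp(-\lambda(R-4))\le1/(16Q)$. ∎

## Appendix C Proof of Regret Bound for LevelCB

**Proof of Lemma 4.2.** If $u>0$, we are in case (ii) or (iii), where $M(u)\le\varepsilon$. Let $V=\hat v_{\tilde a_t}(U)$.

- In case (i), $U=0$ and $V>\varepsilon$, so $-Vc\le-\varepsilon c$.
- In case (ii), $U=1$, $V\le\varepsilon$ and $w-c\ge0$.
- In case (iii), $\hat v_{\tilde a_t}(u)\le\varepsilon<\hat v_{\tilde a_t}(u')$, so line 4 is feasible. The claim follows from $\mathbb EV=\varepsilon$ and $Vw(U-u)\le1/T$. ∎

**Proof of Lemma 4.3.** Drop the index $t$. Write $h=h(x_{t,\tilde a_t})$, $V=\hat v_{\tilde a_t}(U)$ and $G=g_h(x_{t,\tilde a_t},U)$. We bound the contribution of each kind of example to $\mathbb E[\exp(-D/8)-1\mid\mathcal F_t]$.

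*The first two kinds.* The map $v\mapsto\exp(-(v-\xi)^2/8)$ is concave for $|v-\xi|\le2$. Its tangent at $v=G$ gives

$$\exp(-D/8)-1\le\tfrac14(V-G)(\xi-G).$$

Given $(c,w,U)$, these examples thus contribute at most $1/12$ times

$$(V-G)\big[wU(1-G)-c(1+G)\big]=V(wU-c)-VG(wU+c)+G(1+G)(c-wh).$$

The identity uses $U(1-G)=h(1+G)$ whenever $G>0$. The middle term on the right is nonpositive. The last term has nonpositive conditional expectation by (2), because $U$ is independent of $(c,w)$ given $\mathcal F_t$. Since $0\le c\le w\le1$, Lemma 4.2 bounds the contribution by

$$\frac{\varepsilon}{12}(\bar wu-\bar c)+\frac1{12T}.\tag{5}$$

*The third kind.* Suppose $u>0$, and let $z_a=1-(1-g_h(x_{t,a},u))^2\in[0,1]$. Since $\hat v_a(u)\le\varepsilon$, the example for arm $a$ has $-D\le2\varepsilon-z_a$. Hence

$$\exp(-D/8)\le(1+\varepsilon/3)(1-z_a/9)\le1+(3\varepsilon-z_a)/9 .$$

An optimal arm has $uz_a\ge u-h^*$. This is trivial if $h^*\ge u$, and otherwise $1-z_a=4(h^*)^2/(u+h^*)^2\le h^*/u$. These examples therefore contribute at most

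$$\frac{\varepsilon\bar w}{12(1-3K\varepsilon)}\big(3K\varepsilon u-u+h^*\big)=\frac{\varepsilon}{12}\Big(\frac{\bar wh^*}{1-3K\varepsilon}-\bar wu\Big).\tag{6}$$

If $u=0$ they contribute nothing, and (6) is nonnegative. Adding (5) and (6) proves the lemma. ∎

**Proof of Lemma 4.4.** Let $X_i\in[0,1]$ be an adapted sequence with conditional means $\bar X_i$, and let $\lambda\in(0,1]$. Each of the following holds for all partial sums with probability at least $1-\exp(-\iota)$:

$$\sum X_i\le(1+\lambda)\sum\bar X_i+\frac\iota\lambda,\qquad\Big(1-\frac\lambda2\Big)\sum\bar X_i\le\sum X_i+\frac\iota\lambda .\tag{7}$$

Both follow from Ville's inequality, since the conditional mean of $\exp(\pm\lambda X_i)$ is at most $\exp((e^{\pm\lambda}-1)\bar X_i)$.

Membership in epoch $j$ is determined before each round. Put $\eta=2^{-j}$, so that $3K\varepsilon=\eta/2$. Let $C,\bar C,L,\bar L$ be the sums of $c_i,\bar c_i,w_ih_i^*,\bar w_ih_i^*$ over an initial segment of the epoch. By Lemma 4.3,

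$$\exp\Big(\sum_i\Big[-\frac{D_i}8+\frac\varepsilon{12}\Big(\bar c_i-\frac{\bar w_ih_i^*}{1-\eta/2}\Big)-\frac1{12T}\Big]\Big)$$

is a supermartingale. Assumption 2 gives $\sum D_i\le R_+$. By Ville's inequality, with probability at least $1-\exp(-\iota)$, all initial segments satisfy

$$(1-\eta/2)\bar C\le\bar L+\frac{6K}{\eta}\Big(12\iota+\frac32R_++1\Big).$$

Applying (7) with $\lambda=\eta/2$ and $\lambda=\eta$, respectively, gives

$$(1-\eta/2)C\le\bar C+2\iota/\eta,\qquad(1-\eta/2)\bar L\le L+\iota/\eta .$$

Chaining the three inequalities yields $(1-\eta/2)^3C\le L+74K\Lambda/\eta$. The stopping rule ensures $C\le4^jK\Lambda+1\le2\cdot4^jK\Lambda$. Therefore

$$C-L\le\tfrac32\eta C+74K\Lambda/\eta\le77\cdot2^jK\Lambda .\qquad∎$$

## Appendix D Proof of Regret Bound for Conservative LevelCB

The reviewer and test (4) together form a blind gate, so the event in the proof of Theorem 4.1 has probability at least $1-3\delta/4$. Blindness also gives $\mathbb E[s_ty_t\mid\mathcal F_t,s_t]=s_th(x_{t,\tilde a_t})$. Apply the second inequality of (7) with this conditioning and $\lambda=2^{-j}$ for $0\le j\le J$, at a further failure probability of $\delta/4$. Using $1/(1-\lambda/2)\le1+\lambda$ and $2^J\ge\sqrt T$, we obtain for all $t$

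$$\sum_{i\in\mathcal S_t}h(x_{i,a_i})\le\widehat Y_t\le Y_t+\mathcal O\big(\sqrt{\iota Y_t}+\iota\big)\le L^*(\mathcal S_t)+\mathcal O\big(\sqrt{K\Lambda L^*(\mathcal S_t)}+K\Lambda\big).\tag{8}$$

*Performance constraint.* Playing the baseline preserves (3). On an accepted round, (3) follows from (4) and the first inequality of (8).

*Regret.* By (8), accepted rounds contribute $\mathcal O(\sqrt{K\Lambda L^*}+K\Lambda)$. The reviewer's vetoes contribute $\sum_{t\in\mathcal V}\Delta_t$. If (4) ever fails, let $\tau$ be the last such round, and set

$$B=\sum_{i\in\mathcal S_{\tau-1}}h(x_{i,b_i}),\qquad B'=\sum_{i\in\mathcal S_\tau^c}h(x_{i,b_i}).$$

The rounds that fail (4) contribute at most $B'$. The failure at $\tau$ gives $\alpha B'<1+\widehat Y_{\tau-1}-(1+\alpha)B$. Since $h_i^*\le(1-\Delta_l)h(x_{i,b_i})$, inequality (8) implies

$$\alpha B'\le\mathcal O\big(\sqrt{K\Lambda B}+K\Lambda\big)-(\alpha+\Delta_l)B\le\mathcal O\Big(\frac{K\Lambda}{\alpha+\Delta_l}\Big),$$

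where the last step maximizes over $B\ge0$. Adding the three contributions proves Theorem 5.1. ∎
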